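# A sharp noise moment threshold for non-convex relaxed $\ell_q$ minimization with bounded measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noise moments the global minimizers of the relaxed $\ell_q$ analysis model ($0<q<1$) need in order to be as accurate as the LASSO. Let $D$ be a tight frame with $p$ elements and let $A$ have $m$ rows, where $k\log p\le m\le p$. Suppose that $A$ has $D$-RIP constant $\delta_{2k}<4/\sqrt{41}$ and that the entries of $AD$ are $O(m^{-1/2})$. For independent centered noise with average $r$-th moment at most $\sigma^r$, $r\ge2$, we show that suitable tuning recovers signals with $k$-sparse frame coefficients with an error of order
$$\sigma\sqrt{k\log p}\,\Big(\frac{m}{k\log p}\Big)^{(1/r-1/r_q)_+},\qquad r_q=\frac4q-2 .$$
For $2\le r\le r_q$, $\log\log p\le k\le\sqrt p$ and $m\gtrsim k\log p$, we construct examples with $D=I$ and arbitrarily small $\delta_{2k}$ in which no choice of the two tuning parameters improves this order. A second construction shows that the threshold $r_q$ is sharp for identically distributed noise as well. Thus, in the worst case, $\ell_{1/2}$ minimization needs six moments where the LASSO needs two.

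**Key words.** Compressed sensing; Heavy-tailed noise; Lower bound; Non-convex relaxed $\ell_q$ minimization; Restricted isometry property adapted to $D$.

## 1 Introduction

A basic task in compressed sensing is to recover $x\in\mathbb R^n$ from
$$b=Ax+w, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m\le n$, and $w$ is noise. We consider signals for which $D^*x$ is sparse or nearly sparse. Here $D\in\mathbb R^{n\times p}$ is a tight frame, that is, $DD^*=I$. The usual requirement on $A$ is the following.

**Definition 1.1** ($D$-RIP [2]). *The constant $\delta_k$ is the least $\delta$ for which*
$$(1-\delta)\|Du\|_2^2\le\|ADu\|_2^2\le(1+\delta)\|Du\|_2^2$$
*whenever $u\in\mathbb R^p$ has at most $k$ nonzero entries.*

Tan, Eldar, Beck and Nehorai [3] introduced the relaxed analysis LASSO; see also [4]. Huang, Zhang, Liu and Wang [1] proposed its non-convex version
$$\min_{\tilde x\in\mathbb R^n,\ \tilde z\in\mathbb R^p}\ \lambda\|\tilde z\|_q^q+\frac12\|A\tilde x-b\|_2^2+\frac\rho2\|D^*\tilde x-\tilde z\|_2^2 . \tag{1.2}$$
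The model is displayed in [1] with $\|\tilde z\|_q$, but the proofs there use the $q$-th power, and we adopt that form. We allow $\rho=\infty$, which imposes $\tilde z=D^*\tilde x$ and gives unconstrained $\ell_q$ minimization. The objective is coercive, and a *solution* $(\hat x,\hat z)$ always means a global minimizer.

The error bounds stated in [1] ask of the noise only that $\|D^*A^*w\|_\infty\le\lambda/2$, exactly as for $q=1$. This condition is attractive because it tolerates heavy tails. Suppose that
$$\max_{i,j}|(AD)_{ij}|\le K/\sqrt m, \tag{1.3}$$
as for Bernoulli or partial Hadamard matrices with $D=I$. Suppose also that, for some $r\ge2$,
$$w_1,\dots,w_m\text{ are independent},\qquad \mathbb Ew_i=0,\qquad \frac1m\sum_{i=1}^m\mathbb E|w_i|^r\le\sigma^r. \tag{1.4}$$
Nemirovski's inequality then gives $\mathbb E\|D^*A^*w\|_\infty^2\le CK^2\sigma^2\log p$; see [5]. Hence for $D=I$ and $\delta_{2k}<0.1907$, the LASSO recovers $k$-sparse signals with error $O_P(\sigma\sqrt{k\log p})$ when $r=2$ [3, 5]. For $p\ge k^2$ this is the minimax order under Gaussian noise [6]. We ask whether (1.2) inherits this guarantee for $q<1$.

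The closest positive result we know is due to Zhang and Zhang [7]. They show that global minimizers for concave penalties, including $\ell_q$, match the LASSO under a null consistency condition, which they verify for sub-Gaussian noise. Least squares over $\ell_q$ balls is analysed under Gaussian noise in [8]. The oracle property of $\ell_q$ penalized estimators is obtained in [9] when there are fewer unknowns than observations.

On the negative side, [10] gives lower bounds for separable penalties under all tunings, but they concern local minima and ill-conditioned designs. Han and Wellner [11] found the moment threshold $1+2/\alpha$ for unpenalized least squares over bounded classes of entropy exponent $\alpha$ with random design; see also [12]. None of these works determines the moment requirement of (1.2), even for $D=I$ and $\rho=\infty$.

We show that under (1.3) and the $D$-RIP the requirement is exactly
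$$r\ge r_q:=\frac4q-2 .$$
A rough calculation explains this value. A bounded matrix may be able to fit one noise entry of size $M$ with coefficients of size about $M\sqrt m$. Doing so gains $M^2$ and costs $\lambda(M\sqrt m)^q$. For $\lambda\approx\sigma^{2-q}$ the gain wins once $M$ exceeds $\sigma m^{1/r_q}$, while (1.4) permits entries of size $\sigma m^{1/r}$.

We prove that nothing worse can happen, including at the endpoint $r=r_q$. Below the threshold we find the exact order of the worst-case error, in the range of dimensions stated in the abstract. The lower bounds hold for all $(\lambda,\rho)$ simultaneously, so they cover every data-driven or oracle tuning rule.

We use the following notation. Throughout, $0<q<1$ and $k\ge1$ is an integer. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. The set $T$ indexes $k$ largest entries of $D^*x$ in magnitude, and $D_{T^c}^*x=(D^*x)_{T^c}$. We write $\|A\|$ for the spectral norm, $e_i$ for the coordinate vectors and $t_+=\max\{t,0\}$. The letters $C,c$ denote positive constants that may change from line to line and depend at most on $q,r,K$ and the bound $\delta$ on $\delta_{2k}$.

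Section 2 states the main results, Section 3 lists the lemmas, and Section 4 contains the proofs.

## 2 Main results

Put
$$\Gamma=\Big(\frac m{k\log p}\Big)^{(1/r-1/r_q)_+}.$$
Thus $\Gamma=1$ when $r\ge r_q$. We begin with the recovery guarantee.

**Theorem 2.1.** *Let $D\in\mathbb R^{n\times p}$ be a tight frame, with $p\ge8$ and $k\log p\le m\le p$. Suppose that $\delta_{2k}\le\delta<4/\sqrt{41}$ and that (1.3) and (1.4) hold with $r\ge2$. There are constants $C_0,C$ such that, for each $t\ge1$, the following holds with probability at least $1-t^{-r}$. For all $x\in\mathbb R^n$ and all*
$$\lambda\ge\big(C_0\,t\,\sigma\,\Gamma\sqrt{\log p}\big)^{2-q},\qquad p/k\le\rho\le\infty,$$
*every solution of (1.2) satisfies*
$$\|\hat x-x\|_2\le C\sqrt k\,\lambda^{\frac1{2-q}}+Ck^{\frac12-\frac1q}\|D^*_{T^c}x\|_q. \tag{2.1}$$

With the smallest admissible $\lambda$ and $k$-sparse $D^*x$, the error is at most $Ct\sigma\Gamma\sqrt{k\log p}$. The next theorem shows that this order, logarithms included, cannot be improved.

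**Theorem 2.2.** *Let $0<\delta<1$, $2\le r\le r_q$, $\sigma>0$, $D=I$ and $p=n\ge8$. There are constants $C_0,c$ such that the following holds whenever*
$$\log\log n\le k\le\sqrt n,\qquad C_0k\log n\le m\le n .$$
*There exist $A\in\mathbb R^{m\times n}$ with $|A_{ij}|\le1/\sqrt m$ and $\delta_{2k}\le\delta$, a $k$-sparse $x$, and a noise distribution satisfying (1.4) such that, with probability at least $1-2/n$,*
$$\|\hat x-x\|_2\ge c\,\sigma\,\Gamma\sqrt{k\log n} \tag{2.2}$$
*for all $\lambda>0$, all $0<\rho\le\infty$ and all solutions of (1.2).*

The noise entries in Theorem 2.2 have different variances. The next result is deterministic, so it applies to any noise law.

**Theorem 2.3.** *Let $0<\delta<1$ and $D=I$. There are constants $C_0,c$ such that the following holds whenever $m\ge8$ and $m\ge C_0k\log m$. There is $A\in\mathbb R^{m\times n}$ with $m<n\le m^2$, $|A_{ij}|\le3/\sqrt m$ and $\delta_{2k}\le\delta$, and for each $M>0$ there is a $k$-sparse $x$, such that*
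$$\max_{i\le m/2}|w_i|\ge M\quad\Longrightarrow\quad\|\hat x-x\|_2\ge cM\,(k/m)^{1/r_q} \tag{2.3}$$
*for all $w\in\mathbb R^m$, all $\lambda>0$, all $0<\rho\le\infty$ and all solutions of (1.2).*

**Corollary 2.4.** *Let the $w_i$ be independent copies of a fixed centered random variable $w_0$.*

*(a) Suppose that $\mathbb E|w_0|^{r_q}<\infty$. For $A,D$ as in Theorem 2.1 and $k$-sparse $D^*x$, suitable tuning gives $\|\hat x-x\|_2=O_P(\sqrt{k\log p})$.*

*(b) Suppose that $\mathbb E|w_0|^r=\infty$ for some $r<r_q$, and fix $k$ and $\delta\in(0,1)$. There are $\alpha>0$ and a sequence $m\to\infty$, with matrices as in Theorem 2.3 and $k$-sparse signals, such that with probability tending to one $\|\hat x-x\|_2\ge m^\alpha$ for all $\lambda$, $\rho$ and all solutions.*

**Remark 2.5.** A finite $r$-th moment therefore guarantees the LASSO rate for all the matrices above if and only if $r\ge r_q$; see Table 2.1. For example, Student noise with five degrees of freedom can make $\ell_{1/2}$ minimization polynomially worse than the LASSO under every tuning. With seven degrees of freedom it cannot.

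| $q$ | 0.2 | 0.5 | 0.8 | 0.9 | 1 (LASSO, known) |
|---|---|---|---|---|---|
| Moments required | 18 | 6 | 3 | 22/9 | 2 |

Table 2.1: The threshold $r_q=4/q-2$.

**Remark 2.6.** In regression one usually multiplies $A$ by $\sqrt m$, so that its entries are bounded by $K$. In that normalization and in the range of Theorem 2.2, the worst-case error under optimal tuning is of order
$$\sigma\Big(\frac{k\log p}{m}\Big)^{\frac1{2-q}-\frac1r},\qquad 2\le r\le r_q .$$

**Remark 2.7.** For model (1.2) with $q<1$, the condition $\|D^*A^*w\|_\infty\le\lambda/2$ does not suffice, however small $\delta_{2k}$ is. Fix $k$ in Theorem 2.3 and take $w=\sqrt m\,e_1$ and $\lambda=6$. Then $\|A^*w\|_\infty\le\lambda/2$, while the error is at least $cm^{1/2-1/r_q}\to\infty$ for every $\rho$. The bounds stated in [1, Theorem 2.3 and Proposition 2.6] stay bounded in $m$ when $\rho$ is large enough, so they fail for $q<1$. The step at fault is [1, Lemma 3.1(a)]: the noise contributes a term $\|D^*(\hat x-x)\|_1$, which is not controlled by $\|D^*(\hat x-x)\|_q^q$. Theorem 2.1 provides a replacement, under a weaker $D$-RIP condition, when (1.3) and (1.4) hold.

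**Remark 2.8.** Let $2\le r<r_q$, and let the $w_i$ be independent, equal to each of $\pm\sigma(m/6)^{1/r}$ with probability $3/m$, and zero otherwise. Then (1.4) holds, and (2.3) gives an error of at least $c\sigma k^{1/r_q}m^{1/r-1/r_q}$ with probability at least $1-e^{-2}$. For fixed $k$ this matches Theorem 2.1 up to a power of $\log m$. We do not determine the exact dependence on $k$ for identically distributed noise. Our results also make no claim about local minimizers.

## 3 Technical lemmas

Set
$$\theta=\frac q{2-q}=\frac2{r_q},\qquad \Phi=AD,\qquad [u]=k^{\frac12-\frac1q}\|u\|_q .$$
We will use the identities
$$\frac\theta q+\frac{1-\theta}2=1,\qquad \frac{1+\theta}2=\frac1{2-q},\qquad \frac{2\theta}{1+\theta}=q,\qquad\frac{1-\theta}{1+\theta}=1-q .$$
The function $[\,\cdot\,]^q$ is subadditive, and $[u]\le\|u\|_2$ for $k$-sparse $u$. By Hölder's inequality,
$$\|u\|_1\le\|u\|_q^\theta\|u\|_2^{1-\theta}=\sqrt k\,[u]^\theta\|u\|_2^{1-\theta}. \tag{3.1}$$
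We measure the noise by the seminorm
$$\mathcal N(w)=\sup_{\Phi u\ne0}\frac{|\langle\Phi u,w\rangle|}{\Delta(u)},\qquad \Delta(u)=\|\Phi u\|_2^{1-\theta}\big(\|u\|_2+[u]\big)^\theta .$$
It plays the role of the null consistency condition of [7].

The first lemma is an application of Maurey's sampling method [13].

**Lemma 3.1.** *Let the columns of a matrix $V$ have Euclidean norm at most $\nu$, and let $Z\ge0$. Suppose that $\langle Vu,\zeta\rangle\le Z\sqrt s\,\|Vu\|_2$ for all $s\ge1$ and all $s$-sparse $u$. Then, for every $u$ and every index set $S$,*
$$\langle Vu,\zeta\rangle\le\sqrt2\,Z\big(\sqrt{|S|}\,\|Vu\|_2+\nu\|u_{S^c}\|_1\big).$$

The next lemma is the main estimate. Its proof groups the noise entries by magnitude, as is done for multiplier inequalities [11], and gives each group its own truncation of $u$. This avoids a logarithmic loss at $r=r_q$.

**Lemma 3.2.** *Let $p\ge8$ and $k\log p\le m\le p$. Under (1.3) and (1.4) with $r\ge2$,*
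$$\big(\mathbb E\,\mathcal N(w)^r\big)^{1/r}\le C\sigma\,\Gamma\sqrt{k\log p}.$$

**Lemma 3.3.** *Let $2k\le p$ and $\delta_{2k}\le\delta<4/\sqrt{41}$. There is $\epsilon=\epsilon(q,\delta)>0$ such that (2.1) holds whenever $\mathcal N(w)\le\epsilon\sqrt k\,\lambda^{1/(2-q)}$ and $p/k\le\rho\le\infty$.*

For the lower bounds we take $D=I$ and eliminate $\tilde x$, as is done for the lava estimator [14]. Put $W=(I+AA^*/\rho)^{-1}$, with $W=I$ if $\rho=\infty$. Minimizing (1.2) over $\tilde x$ shows that $\hat z$ is a global minimizer of
$$F(z)=\lambda\|z\|_q^q+\tfrac12\langle W(Az-b),Az-b\rangle. \tag{3.2}$$

The following lemma limits the tuning parameters under which a flat signal can be recovered. It uses the second-order bound on nonzero entries due to Chen, Xu and Ye [15].

**Lemma 3.4.** *Let $D=I$, $k\le n/2$ and $\|Ae_j\|_2^2\le2$ for all $j$. Suppose that $\operatorname{rank}A\le\kappa n/2$ with $\kappa\le1/16$. There is $v\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries and the following property. Let $a>0$ and $x=av$. If, for some $b,\lambda,\rho$, a solution of (1.2) satisfies $\|\hat x-x\|_2\le\|x\|_2/2$, then*
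$$\|\hat z-x\|_2\le3\|x\|_2\qquad\text{and}\qquad\lambda\Big(1+\frac\mu\rho\Big)\le C(1+\kappa\mu)\,a^{2-q}\quad\text{for all }\mu\ge0 .$$

We also need three known facts about random signs.

**Lemma 3.5.** *Let $G$ be a $d\times n$ matrix of independent uniform signs, $n\ge8$. Each of the following holds with probability at least $0.9$.*

*(a) [2, 16] For a fixed orthogonal projection $R$, $0<\delta<1$ and $d\ge C(\delta)k\log n$, all $2k$-sparse $u$ satisfy*
$$(1-\delta)\|Ru\|_2^2\le d^{-1}\|GRu\|_2^2\le(1+\delta)\|Ru\|_2^2 .$$

*(b) [17, Theorem 4.4.5] If $d\le n$, then $\|G\|\le C\sqrt n$.*

*(c) ([18]; see [19, Theorem 1.2]) If $n\ge Cd$, then every $y\in\mathbb R^d$ equals $Gf$ for some $f$ with*
$$\|f\|_1\le C\max\big\{\|y\|_\infty,\ \|y\|_2/\sqrt{\log(en/d)}\big\}.$$

The last lemma passes from $\ell_1$ to $\ell_q$ in part (c). Saab and Yılmaz [20] carried out this step for Gaussian matrices, building on Gordon and Kalton [21].

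**Lemma 3.6.** *Let $G\in\{\pm1\}^{d\times n}$, $L\ge1$, $B\ge1$ and $\|y\|_*=\max\{\|y\|_\infty,\|y\|_2/\sqrt L\}$. Suppose that $d\le BkL$, that $k\ge\log L$, and that every $y\in\mathbb R^d$ equals $Gf$ for some $f$ with $\|f\|_1\le B\|y\|_*$. Then every $y\in\mathbb R^d$ equals $Gg$ for some $g$ with $[g]\le C(q,B)\|y\|_*/\sqrt k$.*

## 4 Proofs

**The proof of Theorem 2.1.** By Lemma 3.2 and Markov's inequality, $\mathcal N(w)\le Ct\sigma\Gamma\sqrt{k\log p}$ with probability at least $1-t^{-r}$. On this event Lemma 3.3 applies to all the stated $x,\lambda,\rho$, provided that $C_0\ge C/\epsilon$. □

**The proof of Theorem 2.2.** The matrix will be a sign matrix in which most measurements are repeated. Put $L=\log n$ and $N=\lceil C_1kL\rceil$, where $C_1\ge1$ is large in terms of $\delta$. Taking $C_0$ large forces $n$ to be large. Since $k\le\sqrt n$, we may therefore assume
$$2N\le n^{2/3},\qquad 4N/n\le1/16,\qquad N/m\le\delta/2 .$$

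By Lemma 3.5 there is $G\in\{\pm1\}^{2N\times n}$, with upper and lower halves $G_1$ and $G_2$, such that:

- $G_1/\sqrt N$ and $G_2/\sqrt N$ have $\delta_{2k}\le\delta/2$;
- $\|G\|\le C\sqrt n$;
- $G$ satisfies the hypotheses of Lemma 3.6 with $d=2N$ and $B=B(\delta)$.

The last item uses $\log(en/(2N))\ge L/3$ and $k\ge\log L$.

Let $J=\lfloor m/N\rfloor$. Form $\sqrt m\,A$ by stacking $G_1$, then $J-1$ copies of $G_2$, then $m-JN$ zero rows. As $1-\delta/2\le JN/m\le1$, the matrix $A$ has $\delta_{2k}\le\delta$. Moreover,
$$\operatorname{rank}A\le2N,\qquad\|A\|^2\le\frac Jm\|G\|^2\le\frac{Cn}N .$$
Thus Lemma 3.4 applies with $\kappa=4N/n$, and $\kappa\|A\|^2\le C$.

Put $M=\sigma(m/N)^{1/r}$ and $H=M\sqrt m$. Let $w=M(\xi,0)$, where $\xi$ consists of $N$ independent uniform signs. Then (1.4) holds and $\|w\|_2^2=H^2N/m$. By Hoeffding's inequality, with probability at least $1-2/n$,
$$\|A^*w\|_\infty\le2M\sqrt{NL/m}. \tag{4.1}$$
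Fix such a $w$. The vector $y=H(\xi,0)\in\mathbb R^{2N}$ has $\|y\|_*=H\sqrt{N/L}\le CH\sqrt k$. Lemma 3.6 therefore gives $g$ with
$$Ag=w,\qquad[g]\le CH .$$

Take $x=av$ from Lemma 3.4, with $a$ chosen so that
$$\|x\|_2=c_1H(N/m)^{\frac1{2-q}}=c_1\sigma\sqrt N\,(m/N)^{\frac1r-\frac1{r_q}} . \tag{4.2}$$
Here $c_1\le1$ will be fixed below, and the constants $C$ do not depend on it. Note that $x$ does not depend on $\xi$, and that $[x]=\|x\|_2\le H$.

Suppose that, for some $\lambda$ and $\rho$, a solution satisfies $\|\hat x-x\|_2\le\|x\|_2/2$. Put $h=\hat z-x$. Since $A(x+g)=b$,
$$F(\hat z)\le F(x+g)=\lambda\|x+g\|_q^q\le C\lambda k^{1-\frac q2}H^q. \tag{4.3}$$
This gives $[\hat z]\le CH$, and hence $[h]\le CH$.

The smallest eigenvalue of $W$ is $(1+\|A\|^2/\rho)^{-1}$. So (4.3) and Lemma 3.4 with $\mu=\|A\|^2$ also give
$$\|Ah-w\|_2^2\le C\lambda\Big(1+\frac{\|A\|^2}\rho\Big)k^{1-\frac q2}H^q\le C\|x\|_2^{2-q}H^q=Cc_1^{2-q}\|w\|_2^2 .$$
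For small $c_1$ it follows that $\langle Ah,w\rangle\ge\|w\|_2^2/2$. By (4.1) and $N\ge kL$,
$$\|h\|_1\ge\frac{\|w\|_2^2}{2\|A^*w\|_\infty}\ge\frac M4\sqrt{\frac{Nm}L}\ge\frac{\sqrt k\,H}4 .$$
On the other hand, Lemma 3.4 gives $\|h\|_2\le3c_1H$. Then (3.1) gives $\|h\|_1\le Cc_1^{1-\theta}\sqrt k\,H$. These two bounds are incompatible when $c_1$ is a small enough constant.

Hence every solution, for every $\lambda$ and $\rho$, has error greater than $\|x\|_2/2$. By (4.2) and the choice of $N$, this is (2.2). □

**The proof of Theorem 2.3.** Put $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$, $s=\lceil96k/\delta\rceil$ and $n=m_1s$. For large $C_0$ we have $s\le m$, so $m<n\le m^2$.

Partition $\{1,\dots,n\}$ into sets $S_1,\dots,S_{m_1}$ of size $s$. Let $\Pi$ be the orthogonal projection onto the span of their indicator vectors $\mathbf 1_{S_i}$. Let $E$ be the matrix with rows $m^{-1/2}\mathbf 1_{S_i}^*$. Choose $G\in\{\pm1\}^{m_2\times n}$ as in Lemma 3.5(a), with $R=I-\Pi$ and accuracy $\delta/2$. Define
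$$A=\begin{pmatrix}E\\ m_2^{-1/2}\,G(I-\Pi)\end{pmatrix}.$$

Each entry of $G(I-\Pi)$ is a sign minus an average of signs, so $|A_{ij}|\le3/\sqrt m$. For $2k$-sparse $u$,
$$\|Eu\|_2^2=\frac sm\|\Pi u\|_2^2\le\|\Pi u\|_2^2\le\frac{2k}s\|u\|_2^2\le\frac\delta2\|u\|_2^2 .$$
Consequently $(1-\delta/2)^2\|u\|_2^2\le\|Au\|_2^2\le(1+\delta/2)\|u\|_2^2$, and $\delta_{2k}\le\delta$. Also $\operatorname{rank}A\le m\le3n/s\le n/32$. Let $x=av$ be given by Lemma 3.4 with $\kappa=1/16$.

Suppose that $|w_i|\ge M$ for some $i\le m_1$, and that some solution has $\|\hat x-x\|_2\le\|x\|_2/2$. Put $g=(\sqrt m/s)\mathbf 1_{S_i}$. Since $(I-\Pi)g=0$,
$$Ag=e_i,\qquad AA^*e_i=\frac sm\,e_i,\qquad\|g\|_q^q=s^{1-q}m^{q/2}.$$
In particular, $We_i=\beta e_i$ with $\beta=(1+s/(m\rho))^{-1}$.

Let $t=(b-A\hat z)_i$. By the minimality of $\hat z$ and the subadditivity of $\|\cdot\|_q^q$,
$$0\le F(\hat z+tg)-F(\hat z)\le\lambda|t|^q\|g\|_q^q-\tfrac12\beta t^2 .$$
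Lemma 3.4 with $\mu=s/m\le1$ gives $\lambda/\beta\le Ca^{2-q}$. Therefore
$$|t|\le Ca\,k^{\frac{1-\theta}2}m^{\frac\theta2}=C\|x\|_2(m/k)^{1/r_q}.$$

Now $w_i=t+(A(\hat z-x))_i$. The last term is at most $\sqrt{s/m}\,\|\hat z-x\|_2\le3\|x\|_2$ in magnitude. Thus $M\le C_1\|x\|_2(m/k)^{1/r_q}$ for a constant $C_1$.

Choose $a$ so that $\|x\|_2=M(k/m)^{1/r_q}/(2C_1)$. This choice does not depend on $w$, and it contradicts the last inequality. Hence the error always exceeds $\|x\|_2/2$, which is (2.3). □

**The proof of Corollary 2.4.** Part (a) is Theorem 2.1 with $r=r_q$.

For (b), choose $r'\in(r,r_q)$. The function $t^{r'}\mathbb P(|w_0|>t)$ is unbounded, since otherwise $\mathbb E|w_0|^r$ would be finite. Take $t_j\to\infty$ along which it tends to infinity, and put $m=\lceil t_j^{r'}\rceil$. Then $m\,\mathbb P(|w_0|>t_j)\to\infty$, so $\max_{i\le m/2}|w_i|\ge t_j$ with probability tending to one. Theorem 2.3 with $M=t_j$ proves the claim for any $0<\alpha<1/r'-1/r_q$. □

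**The proof of Lemma 3.1.** For a nonzero vector $f$, let $Y_s(f)$ be the average of $s$ independent random vectors, each equal to $\|f\|_1\operatorname{sign}(f_l)e_l$ with probability $|f_l|/\|f\|_1$. Set $Y_s(0)=0$. Then $Y_s(f)$ is $s$-sparse, has mean $f$, and satisfies
$$\mathbb E\|V(Y_s(f)-f)\|_2^2\le\nu^2\|f\|_1^2/s. \tag{4.4}$$

If $S$ is empty, apply the hypothesis to each vector $u_le_l$ and sum. Otherwise let $s=|S|$ and $U=u_S+Y_s(u_{S^c})$. This vector is $2s$-sparse and has mean $u$. Hence, by (4.4),
$$\langle Vu,\zeta\rangle=\mathbb E\langle VU,\zeta\rangle\le Z\sqrt{2s}\;\mathbb E\|VU\|_2\le Z\sqrt{2s}\Big(\|Vu\|_2+\frac{\nu\|u_{S^c}\|_1}{\sqrt s}\Big).\qquad\square$$

**The proof of Lemma 3.2.** Let $\zeta=(\xi_iw_i)_{i\le m}$, where the $\xi_i$ are uniform signs independent of each other and of $w$. Since $\mathcal N$ is a seminorm and the $w_i$ are independent and centered, symmetrization gives $\mathbb E\mathcal N(w)^r\le2^r\,\mathbb E\mathcal N(\zeta)^r$.

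Put $L=\log p$ and $\omega=m^{-1/r}\|w\|_r$. As $\mathbb E\omega^r\le\sigma^r$, it suffices to prove, for each fixed $w\ne0$, that
$$\big(\mathbb E_\xi\,\mathcal N(\zeta)^r\big)^{1/r}\le C\omega\Gamma\sqrt{kL}. \tag{4.5}$$

*Step 1: grouping the noise.* Reorder the rows so that $|w_1|\ge\dots\ge|w_m|$. Let $r'=\min\{r,r_q\}$. Then $\|w\|_{r'}\le m^{1/r'}\omega$, and so $|w_i|\le\omega(m/i)^{1/r'}$. Define $y_j=2^jkL/m$ and
$$I_0=\{i:i\le my_0\},\qquad I_j=\{i\le m:\ my_{j-1}<i\le my_j\}\quad(j\ge1).$$
Only the nonempty blocks matter, and there are at most $m\le p$ of them.

We have $\Gamma=y_0^{\theta/2-1/r'}$, so $y_j^{-1/r'}\le\Gamma y_j^{-\theta/2}$ for all $j\ge0$. This yields
$$\|w_{I_0}\|_2\le\eta:=\omega\Gamma\sqrt{kL}\,y_0^{-\theta/2},\qquad\|w_{I_j}\|_\infty\le M_j:=2\omega\Gamma y_j^{-\theta/2}\quad(j\ge1),$$
where the first bound uses Hölder's inequality and $r'\ge2$. Let $V_j$ and $\zeta_j$ be the restrictions of $\Phi$ and $\zeta$ to the rows in $I_j$. By (1.3), the columns of $V_j$ have norm at most $K\sqrt{y_j}$.

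*Step 2: one random variable controls all the groups.* Let $Z\ge0$ be the least number such that
$$\|V_0^*\zeta_0\|_\infty\le\frac{ZK\eta}{\sqrt m}\qquad\text{and}\qquad\langle V_ju,\zeta_j\rangle\le ZM_j\sqrt s\,\|V_ju\|_2 \tag{4.6}$$
for all $j\ge1$, all $s\ge1$ and all $s$-sparse $u$.

The unit sphere in the span of $s$ columns of $V_j$ has a $\frac12$-net with at most $5^s$ points. The supremum of a linear functional over the sphere is at most twice its maximum over the net. Hoeffding's inequality and a union bound therefore give, for $t>0$,
$$\mathbb P_\xi(Z>2t)\le2pe^{-2t^2}+p\sum_{s\ge1}\big(5pe^{-t^2/2}\big)^s .$$
Thus $\mathbb P_\xi(Z>2t)\le\min\{1,12p^2e^{-t^2/2}\}$, and integration gives
$$(\mathbb E_\xi Z^r)^{1/r}\le C\sqrt L. \tag{4.7}$$

*Step 3: the largest entries.* Fix $u$ with $\Phi u\ne0$. The quantity $\langle V_0u,\zeta_0\rangle$ is bounded both by $\eta\|\Phi u\|_2$ and by $ZK\eta\|u\|_1/\sqrt m$. By (3.1), $\|u\|_1\le\sqrt k(\|u\|_2+[u])$. Taking the geometric mean of the two bounds with weights $1-\theta$ and $\theta$ gives
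$$\langle V_0u,\zeta_0\rangle\le C\eta Z^\theta(k/m)^{\theta/2}\Delta(u)=C\omega\Gamma\sqrt k\,L^{\frac{1-\theta}2}Z^\theta\Delta(u). \tag{4.8}$$

*Step 4: the remaining entries.* For $\tau>0$ let $S_j=\{l:|u_l|>\tau y_j^{-(1+\theta)/2}\}$. If $u_l\ne0$, then
$$l\in S_j\iff y_j^{-\theta}<(|u_l|/\tau)^q,\qquad l\notin S_j\iff y_j^{\frac{1-\theta}2}\le(\tau/|u_l|)^{1-q}.$$
Summing a geometric series in $j$ for each $l$, we obtain
$$\sum_{j\ge1}y_j^{-\theta}|S_j|\le C\tau^{-q}\|u\|_q^q,\qquad\sum_{j\ge1}y_j^{\frac{1-\theta}2}\|u_{S_j^c}\|_1\le C\tau^{1-q}\|u\|_q^q .$$

Apply Lemma 3.1 to each block, using (4.6). Then use the Cauchy–Schwarz inequality and $\sum_j\|V_ju\|_2^2\le\|\Phi u\|_2^2$. This gives
$$\begin{aligned}\sum_{j\ge1}\langle V_ju,\zeta_j\rangle&\le CZ\omega\Gamma\sum_{j\ge1}\Big(y_j^{-\frac\theta2}\sqrt{|S_j|}\,\|V_ju\|_2+y_j^{\frac{1-\theta}2}\|u_{S_j^c}\|_1\Big)\\&\le CZ\omega\Gamma\Big(\tau^{-\frac q2}\|u\|_q^{\frac q2}\|\Phi u\|_2+\tau^{1-q}\|u\|_q^q\Big).\end{aligned}$$
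Choose $\tau$ so that $\tau^{1-q/2}=\|\Phi u\|_2\|u\|_q^{-q/2}$. Both terms in the last bracket then equal $\|\Phi u\|_2^{1-\theta}\|u\|_q^\theta$, which is at most $\sqrt k\,\Delta(u)$.

Adding (4.8), and applying the result to both $u$ and $-u$, we find
$$\mathcal N(\zeta)\le C\omega\Gamma\sqrt k\,(\sqrt L+Z).$$
Now (4.7) gives (4.5). □

**The proof of Lemma 3.3.** Let $\Lambda=\sqrt k\,\lambda^{1/(2-q)}$, so that $\lambda\|z\|_q^q=\Lambda^{2-q}[z]^q$. After dividing $x,w,\hat x,\hat z$ by $\Lambda$, we may assume that $\Lambda=1$ and $\mathcal N(w)\le\epsilon$. Put
$$h=\hat x-x,\qquad g=\hat z-D^*x,\qquad f=D^*\hat x-\hat z,\qquad\beta=[D^*_{T^c}x].$$
Then $D^*h=g+f$ and $Ah=\Phi g+\Phi f$. Let $Q^2=\|Ah\|_2^2+\rho\|f\|_2^2$, where the last term is zero if $\rho=\infty$. We must show that $\|h\|_2\le C(1+\beta)$.

Let $S$ index $k$ largest entries of $g$ in magnitude, and set $X=\|g_S\|_2$ and $Y=[g_{S^c}]$. Comparing $(\hat x,\hat z)$ with $(x,D^*x)$ in (1.2) gives
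$$\tfrac12Q^2\le[g_T]^q-[g_{T^c}]^q+2\beta^q+\langle Ah,w\rangle\le X^q-Y^q+2\beta^q+\langle Ah,w\rangle. \tag{4.9}$$

We first control $f$. Split it into $\lceil p/k\rceil\le2\rho$ disjointly supported $k$-sparse vectors $f_j$. Then $\sum_j\|f_j\|_2\le\sqrt2\,Q$. The $D$-RIP and $\|D\|=1$ give $\|\Phi f_j\|_2\le\sqrt2\|f_j\|_2$, and hence $\Delta(f_j)\le2\|f_j\|_2$. Therefore
$$\|f\|_2\le Q,\qquad\|\Phi f\|_2\le2Q,\qquad\|\Phi g\|_2\le3Q,\qquad\langle\Phi f,w\rangle\le3\epsilon Q. \tag{4.10}$$

Next we complete the frame (cf. [22]) by setting $\Psi u=(\Phi u,(I-D^*D)u)$. Since $D^*D$ is an orthogonal projection,
$$\|\Psi u\|_2^2-\|u\|_2^2=\|ADu\|_2^2-\|Du\|_2^2 .$$
So $\Psi$ has ordinary restricted isometry constant at most $\delta<4/\sqrt{41}$ at order $2k$. By [23, Theorem 6.13], there are $\gamma<1$ and $C$, depending only on $\delta$, such that
$$\|u_S\|_2\le\gamma\|u_{S^c}\|_1/\sqrt k+C\|\Psi u\|_2\qquad\text{for all }u. \tag{4.11}$$
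As $(I-D^*D)g=-(I-D^*D)f$, (4.10) gives $\|\Psi g\|_2\le4Q$.

The entries of $g_{S^c}$ are at most $X/\sqrt k$ in magnitude. Hence
$$\|g_{S^c}\|_1/\sqrt k\le Y^qX^{1-q}\le qY+(1-q)X,\qquad\|g_{S^c}\|_2^2\le Y^qX^{2-q}.$$
Applying (4.11) to $g$ and putting $\gamma_1=\gamma q/(1-\gamma+\gamma q)<1$, we obtain
$$X\le\gamma_1Y+CQ,\qquad\|g\|_2+[g]\le C(Y+Q). \tag{4.12}$$

By (4.10), (4.12) and Young's inequality with $\frac{1-\theta}2+\frac\theta q=1$,
$$\langle\Phi g,w\rangle\le C\epsilon Q^{1-\theta}(Y+Q)^\theta\le C\epsilon(Q+Q^2+Y^q).$$
Substitution into (4.9) gives
$$\tfrac12Q^2+(1-\gamma_1^q)Y^q\le CQ^q+2\beta^q+C\epsilon(Q+Q^2+Y^q).$$
For small $\epsilon$ this implies $Q^2+Y^q\le C(1+\beta^q)$, and so $Q+Y\le C(1+\beta)$. Finally,
$$\|h\|_2=\|D^*h\|_2\le\|g\|_2+\|f\|_2\le C(1+\beta).\qquad\square$$

**The proof of Lemma 3.4.** Let $P$ be the orthogonal projection onto the range of $A^*$. Its trace is at most $\kappa n/2$, so at least $n/2$ indices satisfy $P_{jj}\le\kappa$. Let $T$ consist of $k$ of them. For $v$ with random signs on $T$ we have $\mathbb E\|Pv\|_2^2\le\kappa k$. Thus some choice of signs gives $\|Pv\|_2\le\|v\|_2/4$, and we fix it.

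Optimality in $\tilde x$ shows that $\hat x-\hat z$ lies in the range of $A^*$. Optimality in $\tilde z$ shows that each $\hat z_j$ lies between $0$ and $\hat x_j$. Both facts are trivial if $\rho=\infty$. It follows that $\|\hat z\|_2$ and $\|\hat x-\hat z\|_2$ are at most $\|\hat x\|_2\le\frac32\|x\|_2$. This proves the first assertion, and it also gives
$$\langle\hat x-\hat z,x\rangle=\langle\hat x-\hat z,Px\rangle\le\tfrac38\|x\|_2^2. \tag{4.13}$$

We claim that $0<|\hat z_j|\le2a$ for some $j\in T$. Suppose not. Then, for every $j\in T$,
$$v_j(\hat x_j-\hat z_j)\ge a-|\hat x_j-x_j|. \tag{4.14}$$
To check this, we may take $v_j=1$. If $\hat x_j\le2a$, then $\hat z_j\le0$, so the left side is at least $\hat x_j\ge a-|\hat x_j-a|$. If $\hat x_j>2a$, the left side is nonnegative and the right side is negative.

Multiplying (4.14) by $a$ and summing over $T$ gives
$$\langle\hat x-\hat z,x\rangle\ge\|x\|_2^2-\|x\|_2\|\hat x-x\|_2\ge\tfrac12\|x\|_2^2 .$$
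This contradicts (4.13), and the claim follows.

For such a $j$, the function $t\mapsto F(\hat z+te_j)$ is smooth near its minimizer $t=0$, so its second derivative there is nonnegative. Also $A^*WA\preceq A^*A$, and $A^*WA\preceq\rho P$ when $\rho<\infty$. Therefore
$$\lambda q(1-q)(2a)^{q-2}\le\lambda q(1-q)|\hat z_j|^{q-2}\le\langle WAe_j,Ae_j\rangle\le\min\{2,\kappa\rho\}.$$
Thus $\lambda\le Ca^{2-q}$ and $\lambda/\rho\le C\kappa a^{2-q}$, which is the second assertion. □

**The proof of Lemma 3.6.** Write $y=Gf$ with $\|f\|_1\le B\|y\|_*$, and let $U=Y_s(f)$ be as in the proof of Lemma 3.1. Each entry of $GU$ is an average of $s$ independent variables in $[-\|f\|_1,\|f\|_1]$. By (4.4) and Hoeffding's maximal inequality,
$$\mathbb E\|y-GU\|_*\le B\|y\|_*\bigg(\sqrt{\frac d{sL}}+\sqrt{\frac{2\log(2d)}s}\bigg).$$
The hypotheses give $d/L\le Bk$ and $\log(2d)\le\log(2B)+2k$. So the right side is at most $\|y\|_*/2$ for some $s\le C(B)k$. Hence there is a realization $u$ of $U$ with
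$$\|y-Gu\|_*\le\tfrac12\|y\|_*,\qquad\|u\|_q^q\le s^{1-q}\|u\|_1^q\le C(q,B)k^{1-q}\|y\|_*^q .$$

Repeat this step on the successive residuals, obtaining $u_0,u_1,\dots$. Their sum $g$ converges and satisfies $Gg=y$. Moreover,
$$\|g\|_q^q\le C(q,B)k^{1-q}\|y\|_*^q\sum_{j\ge0}2^{-jq},$$
which is the stated bound on $[g]$. □
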